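# Sharp worst-case error of the adaptive median filter for salt-and-pepper noise removal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: The adaptive median filter is the first phase of the two-phase scheme for impulse noise removal. We determine its worst-case mean square error, up to absolute constants, over images with total variation at most $V$ per pixel. We assume independent noise of level $1-q\geqslant 1/2$, equally likely salt and pepper, true grey values different from the two impulse values, and sufficiently large image and window sizes. The error is of order $Vq^{-3/4}$ for $V\leqslant q^{5/4}$, of order $V^{4/7}q^{-3/14}+Vq^{-1/2}\ln(eq^{1/2}/V)$ for $q^{5/4}\leqslant V\leqslant q^{1/2}$, and of order 1 for larger $V$. The best order attainable by any method is $\min\{1,Vq^{-1/2}\}$. For a fixed noise level and large square images, we also find the sharp window size needed to detect every impulse. Finally, if $V\leqslant q$ and the Huber parameter is $o(q^{3/4})$ as $q\to0$, the variational second phase has a worst-case error of larger order than the filter alone.

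**KEYWORDS**: two-phase method, adaptive median filter, total variation, random walk

**MSC2010**: 94A08 62G05 60G50

## INTRODUCTION

Salt-and-pepper noise turns some pixels of an image black or white and leaves the others intact. A standard remedy is the adaptive median filter (AMF) of Hwang and Haddad[1]. It enlarges a window around each pixel until the median of the window is neither its minimum nor its maximum. Chan et al[2] made the AMF the first phase of a two-phase scheme, whose second phase restores the detected pixels by minimizing an edge-preserving function.

Much later work concerns this minimization. Cai et al[3] and Yu et al[4] applied conjugate gradient methods to it. Wu and Ji[5] gave a method whose convergence does not need strong convexity, and tested it with the Huber function at noise levels up to 90%. The reason given in Ref. 5 for having a second phase is that median filters find the impulses well but restore them poorly. In this paper we determine how well the AMF performs each of these tasks.

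The closest theoretical work is that of Arias-Castro and Donoho[6], who found worst-case rates for median filters on images with edges. Their noise is additive and their windows are fixed in advance. Bovik[7] analysed the streaks and blotches produced by medians with fixed windows. Cai et al[8] bounded the error of total variation restoration from randomly located clean pixels, which is a model of the second phase. None of these results covers the AMF, whose window is selected by the same data that give the median. We are not aware of an earlier determination of its worst-case error.

Let $\Omega$ be an $M$-by-$N$ grid with periodic boundary, and let the true image $x$ take values in $(0,1)$. Independently at each pixel $i$, we observe

$$y_i=\begin{cases}0\ \text{(pepper)}&\text{with probability }p/2,\\ 1\ \text{(salt)}&\text{with probability }p/2,\\ x_i\ \text{(clean)}&\text{with probability }q=1-p.\end{cases}$$

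We assume throughout that $0<q\leqslant1/2$. Let $\mathrm{TV}(x)$ be the sum of $|x_i-x_j|$ over horizontally or vertically adjacent pairs. For $V>0$, let $\mathscr B(V)$ be the set of images with $\mathrm{TV}(x)\leqslant VMN$. For a restoration $u$, put

$$\mathrm{MSE}=\frac1{MN}\sum_i\mathbb E(u_i-x_i)^2,\qquad \mathrm{MAE}=\frac1{MN}\sum_i\mathbb E|u_i-x_i|.$$

Then $\mathrm{MSE}\leqslant\mathrm{MAE}$ whenever $u$ takes values in $[0,1]$.

Our main result consists of Theorems 1 and 2. When the image and the largest permitted window are large enough in terms of $q$ and $V$, the supremum over $\mathscr B(V)$ of either error of the AMF lies between two absolute multiples of

$$\Psi_q(V)=\begin{cases}Vq^{-3/4},&V\leqslant q^{5/4},\\ V^{4/7}q^{-3/14}+Vq^{-1/2}\ln(eq^{1/2}/V),&q^{5/4}<V\leqslant q^{1/2},\\ 1,&V>q^{1/2}.\end{cases}\tag{1}$$

The exponent $3/4$ arises as follows. A typical window stops growing at a size of order $q^{-1/2}$. With probability of order $q^{1/2}$, however, salt keeps its majority up to a size of order $1/q$. The filter stops as soon as this majority is lost, and at that moment the median is among the brightest clean values in the window. A small bright object is therefore copied into pixels far away from it. Relative to their perimeter, objects of side $q^{-3/4}$ do the most damage.

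The proof uses the threshold decomposition of Fitch et al[9] and classical random walk estimates[10]. Its main steps are Lemmas 2 and 3, which control when and where the walk that counts salt minus pepper is stopped. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## ALGORITHM AND ITS WORST-CASE ERROR

Let $W_r=W_r(i)$ be the square of side $2r+1$ centred at $i$, and let $n_r=(2r+1)^2$. The ring $W_r\setminus W_{r-1}$ has $8r$ pixels. The largest permitted window has side $w=2m+1$, where $3\leqslant w\leqslant\min\{M,N\}$. We use the filter in the form given in Ref. 2.

**Algorithm 1** (AMF at the pixel $i$)

Step 1: Set $r=1$.

Step 2: Compute the minimum, median, and maximum of $y$ on $W_r$. If $\min<\mathrm{med}<\max$, go to Step 4.

Step 3: If $r<m$, set $r:=r+1$ and go to Step 2. Otherwise set $u_i=\mathrm{med}$ and stop.

Step 4: If $\min<y_i<\max$, set $u_i=y_i$. Otherwise set $u_i=\mathrm{med}$.

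To analyse a fixed pixel, we continue its windows beyond radius $m$, extending $x$ periodically and corrupting each new site independently. Let $R$ be the first radius $r\geqslant1$ that passes the test in Step 2.

Let $S_r$ be the number of salt pixels minus the number of pepper pixels in $W_r$, and let $K_r$ be the number of clean pixels there. Let $B_r$ be the event that $W_r$ has no salt or no pepper. These events decrease with $r$. The median of $W_r$ is a clean value exactly when

$$|S_r|<K_r.\tag{2}$$

Thus (2) is necessary for passing the test, and it is sufficient outside $B_r$. More precisely, let $0<t<1$, let $A=\{j:x_j>t\}$, and let $K_r^A$ count the clean pixels in $A\cap W_r$. The median is clean and exceeds $t$ exactly when

$$K_r-2K_r^A<S_r<K_r.\tag{3}$$

By Chernoff's inequality, salt has a majority in $W_r$ with probability at most $(1-q^2)^{n_r/2}$, and so does pepper. Also $\mathbb P(B_r)\leqslant2((1+q)/2)^{n_r}$, and $(1+q)/2\leqslant\sqrt{1-q^2}$ for $q\leqslant1/2$. Hence

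$$\mathbb P(R>r)\leqslant4(1-q^2)^{n_r/2}.\tag{4}$$

Since a whole ring is added at each step, $S_r$ can jump across the interval in (2). The first lemma controls such jumps.

**Lemma 1** *Let $\Delta$ be a sum of $v\geqslant1$ independent fair signs. For integers $s\geqslant0$ and $h\geqslant2$,*

$$\mathbb P(|s+\Delta|<h)\geqslant c\min\{1,h/\sqrt v\}\,\mathbb P(s+\Delta<h),\tag{5}$$

$$\mathbb E|s+\Delta|-s\leqslant C\sqrt v\,\mathbb P(s+\Delta<h).\tag{6}$$

*Proof*: By symmetry we may replace $s+\Delta$ with $s-\Delta$. The binomial law is log-concave, so $\mathbb P(\Delta=z)/\mathbb P(\Delta\geqslant z)$ is nondecreasing on the support of $\Delta$. At the least nonnegative point of the support, this ratio is at least $c/\sqrt v$. Consequently, for an integer $a\geqslant0$ and conditionally on $\Delta\geqslant a$, the excess $\Delta-a$ is stochastically at most $1+2G$. Here $G$ is geometric on $\{0,1,\dots\}$ with success probability $c/\sqrt v$.

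Taking $a=s$ gives

$$\mathbb E|s-\Delta|-s=2\,\mathbb E(\Delta-s)_+\leqslant C\sqrt v\,\mathbb P(\Delta\geqslant s),$$

which implies (6).

Next take $a=\max\{0,s-h+1\}$. Then $\mathbb P(\Delta\geqslant a)\geqslant\frac12\mathbb P(s-\Delta<h)$, and $a\leqslant\Delta\leqslant a+h-1$ implies $|s-\Delta|<h$. Finally,

$$\mathbb P(1+2G\leqslant h-1)=1-(1-c/\sqrt v)^{\lfloor h/2\rfloor},$$

which is at least a constant times $\min\{1,h/\sqrt v\}$. This proves (5). □

We also use two standard consequences of Stirling's formula and the central limit theorem:

$$\mathbb P(\Delta=z)\leqslant Cv^{-1/2}e^{-cz^2/v},\qquad\mathbb P(\Delta\leqslant-\sqrt v)\geqslant c.\tag{7}$$

Write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation given the positions of the clean pixels. Under $\mathbb P_*$ the impulses are independent fair signs. Put

$$r_0=\lceil2/\sqrt q\,\rceil,\qquad\pi(r)=\frac1{\sqrt q\,r(1+qr)},\qquad\nu(r)=\min\{qr^2,\sqrt r\}.$$

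Let $Y$ be the least integer $r\geqslant r_0$ such that, for every $k\geqslant r$, we have $K_k\geqslant qk^2/2$ and the $k$th ring contains at least $2k$ impulses. The variable $Y$ depends only on the clean positions, and $K_k\geqslant2$ for $k\geqslant Y$.

The first requirement holds for all $k\geqslant r$ if $K_k\geqslant qn_k/2$ at $k=r,2r,4r,\dots$. Each of these inequalities fails with probability at most $e^{-qk^2/2}$. The second requirement fails at $k$ with probability at most $e^{-k}$. Summing, and including the bound for $B_r$, we obtain

$$\mathbb P(Y>r)+\mathbb P(B_r)\leqslant Ce^{-c\sqrt q\,r}\quad(r\geqslant r_0),\qquad\mathbb EY^2\leqslant C/q.\tag{8}$$

The next lemma bounds the size of the selected window.

**Lemma 2** *For every image and every integer $r\geqslant Y$,*

$$\mathbb P_*(R>r)\leqslant\frac{CY}{r(1+qr)}.\tag{9}$$

*Consequently, $\mathbb P(R>r)\leqslant C\pi(r)$ for every integer $r\geqslant r_0$.*

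*Proof*: We first show that

$$\mathbb P_*(R>r)\leqslant CY/r,\qquad1\leqslant r\leqslant1/q.\tag{10}$$

We may assume that $r\geqslant2Y$. Let $T$ be the first $k>Y$ with $|S_k|<K_k$. Outside $B_Y$, the event $R>r$ implies $T>r$. Since $r\leqslant1/q\leqslant Y^2$, we have $\mathbb P_*(B_Y)\leqslant2^{1-2Y}\leqslant CY/r$. It remains to bound $\mathbb P_*(T>r)$.

For $Y<k\leqslant r$, the increment $\Delta=S_k-S_{k-1}$ is a sum of $v\in[2k,8k]$ signs, and

$$\max\{\sqrt v,\,v/K_k\}\leqslant\max\{\sqrt{8r},\,16/(qk)\}\leqslant Cq^{-1/2}.$$

By Lemma 1 and symmetry, there is thus a number $b=Cq^{-1/2}$ such that, for every integer $s$,

$$\mathbb E_*|s+\Delta|-|s|\leqslant b\,\mathbb P_*(|s+\Delta|<K_k).\tag{11}$$

Let $\varphi_\alpha$ be the Huber function,

$$\varphi_\alpha(s)=\begin{cases}s^2/(2\alpha),&|s|\leqslant\alpha,\\ |s|-\alpha/2,&|s|>\alpha,\end{cases}$$

and set $g(s)=b+|s|-\varphi_{2r}(s)$. Then $g\geqslant b$ everywhere, and $g(s)\geqslant3r/4$ for $|s|\geqslant r$. For $|s|\leqslant r$,

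$$\varphi_{2r}(s+\Delta)-\varphi_{2r}(s)-\varphi_{2r}'(s)\Delta\geqslant\frac{\min\{\Delta^2,r^2\}}{4r}.$$

By (7), the right side has expectation at least $ck/r$. Together with (11), this gives, for $|s|\leqslant r$,

$$\begin{aligned}\mathbb E_*\big[g(s+\Delta);\,|s+\Delta|\geqslant K_k\big]&\leqslant\mathbb E_*g(s+\Delta)-b\,\mathbb P_*(|s+\Delta|<K_k)\\&\leqslant g(s)-ck/r.\end{aligned}$$

Let $\sigma$ be the minimum of $T$, $r$, and the first $k\geqslant Y$ with $|S_k|>r$. Optional stopping yields

$$\mathbb E_*\big[g(S_\sigma);\,T>\sigma\big]+\frac cr\,\mathbb E_*\sum_{k=Y+1}^{\sigma}k\leqslant\mathbb E_*g(S_Y)\leqslant b+2Y+1\leqslant CY.$$

On the event $T>r$, either $g(S_\sigma)\geqslant3r/4$, or $\sigma=r$ and the sum is at least $3r^2/8$. Hence $\mathbb P_*(T>r)\leqslant CY/r$, which proves (10).

Now let $r\geqslant\max\{Y,1/q\}$. By (10) and monotonicity, $\mathbb P_*(R\geqslant k)\leqslant CY(1/k+q)$ for all $k\geqslant1$. Since $S$ is a martingale and $R$ is a stopping time,

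$$\mathbb E_*S_{\min\{R,r\}}^2\leqslant1+\sum_{k=1}^r8k\,\mathbb P_*(R\geqslant k)\leqslant CYqr^2.$$

Outside $B_r$, the event $R>r$ forces $|S_r|\geqslant qr^2/2$. Chebyshev's inequality and $\mathbb P_*(B_r)\leqslant2^{1-2r}$ give $\mathbb P_*(R>r)\leqslant CY/(qr^2)$. This completes the proof of (9). The last assertion follows from (8). □

Given the window, the value $S_R$ determines the rank of the median among the clean values. We now show that this rank is spread over at least a constant times $\nu(R)$ possibilities.

**Lemma 3** *Let $\rho\geqslant Y$ be an integer. For $\rho<k\leqslant2\rho$, let $D_k$ be a set of at most $d$ integers, which may depend on the clean positions. Then*

$$\mathbb P_*\big(\rho<R\leqslant2\rho,\ S_R\in D_R,\ B_\rho^c\big)\leqslant\frac{Cd}{\nu(\rho)}\,\mathbb P_*(R>\rho).$$

*Proof*: Condition also on the noise in $W_\rho$, and suppose that $R>\rho$ and that $B_\rho$ does not occur. Then $R$ is the first $k>\rho$ with $|S_k|<K_k$. For an integer $j\geqslant1$, call $k\in[\rho,2\rho)$ a *$j$-visit* if

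$$k<R\quad\text{and}\quad|S_k|<K_{k+1}+j\sqrt\rho.$$

Suppose that $k$ is a $j$-visit, and condition on the noise in $W_k$. By symmetry assume that $S_k\geqslant0$. Let $k'$ be the first $l>k$ with $S_l<K_l$. The next $j^2$ rings contain at least $j^2\rho$ impulses. By (7), with probability at least $c$,

$$S_{k+j^2}\leqslant S_k-j\sqrt\rho<K_{k+1}\leqslant K_{k+j^2},$$

and then $k'\leqslant k+j^2$.

For $k<l\leqslant k'$ we have $S_{l-1}\geqslant0$, so (5) applies to the $l$th increment. Its factor satisfies

$$\min\{1,K_l/\sqrt{8l}\}\geqslant c\min\{1,q\rho^{3/2}\}=c\,\nu(\rho)/\sqrt\rho.$$

Summing (5) over the possible values of $k'$, we find that $R\leqslant k+j^2$ with conditional probability at least $c\,\nu(\rho)/\sqrt\rho$.

Cover the $j$-visits by runs of $j^2$ consecutive radii, each run starting at the first visit not yet covered. By the preceding estimate, the number of runs is dominated by a geometric variable. The expected number of $j$-visits is therefore at most $Cj^2\sqrt\rho/\nu(\rho)$.

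Finally, let $\rho\leqslant k<\min\{R,2\rho\}$, and let $j$ be the least positive integer for which $k$ is a $j$-visit. Every point of $(-K_{k+1},K_{k+1})$ is at distance at least $(j-1)\sqrt\rho$ from $S_k$. The next ring has between $2\rho$ and $16\rho$ impulses. By (7), the conditional probability that $R=k+1$ and $S_R\in D_R$ is at most $Cd\rho^{-1/2}e^{-c(j-1)^2}$. Summing over $k$ gives at most

$$\sum_{j\geqslant1}\frac{Cj^2\sqrt\rho}{\nu(\rho)}\cdot\frac d{\sqrt\rho}\,e^{-c(j-1)^2}\leqslant\frac{Cd}{\nu(\rho)}.\qquad\square$$

To sum over the pixels we need a geometric estimate. For $A\subset\Omega$, put $\mathrm{Per}(A)=\mathrm{TV}(1_A)$ and $a_r(i)=|A\cap W_r(i)|$. Translating one step at a time shows that every function $f$ on $\Omega$ satisfies

$$\sum_i|f_{i+z}-f_i|\leqslant\|z\|_1\mathrm{TV}(f).\tag{12}$$

**Lemma 4** *For $1\leqslant r\leqslant m$,*

$$\sum_{i\notin A}\sqrt{a_r(i)}\leqslant Cr^2\,\mathrm{Per}(A).$$

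*Proof*: By (12), $\sum_{i\notin A}a_r(i)\leqslant2rn_r\mathrm{Per}(A)$. This handles the terms with $a=a_r(i)>n_r/2$, for which $\sqrt a\leqslant a\sqrt{2/n_r}$.

If $a\leqslant n_r/2$, we claim that at least $\sqrt a/2$ adjacent pairs in $W_r(i)$ have exactly one member in $A$. If $A$ contains no full row or column of the window, each row or column that meets $A$ supplies such a pair, and there are at least $2\sqrt a$ of these. If $A$ contains a full row, then every column meets $A$ and at most half of the columns are full. This gives at least $\sqrt{n_r}/2$ pairs. A full column is treated in the same way.

Each pair lies in at most $n_r$ windows, so these terms sum to at most $2n_r\mathrm{Per}(A)$. □

**Theorem 1** *For every $x\in\mathscr B(V)$, the output of Algorithm 1 satisfies*

$$\mathrm{MSE}\leqslant\mathrm{MAE}\leqslant C\,\Psi_q(V)+4(1-q^2)^{w^2/2}.$$

*Proof*: By (4), the event $R>m$ contributes at most the last term. On $R\leqslant m$, let $\mu_i$ be the median of $W_R$. Then $u_i\in\{x_i,\mu_i\}$, so $|u_i-x_i|\leqslant|\mu_i-x_i|$.

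Fix $t\in(0,1)$, let $A=\{j:x_j>t\}$, and take $i\notin A$. Consider the event $E=\{R\leqslant m,\ \mu_i>t\}$. For $\rho\in\{r_0,2r_0,4r_0,\dots\}$, put

$$r=\min\{2\rho,m\},\qquad U=K_r^A,\qquad\text{so that }\mathbb EU=qa_r(i).$$

By (3), on $E\cap\{R\leqslant2\rho\}$ the value $S_R$ belongs to a set of at most $2U$ integers determined by $R$ and the clean positions. If $Y\leqslant\rho$, Lemmas 2 and 3 give

$$\mathbb P_*\big(E,\ \rho<R\leqslant2\rho,\ B_\rho^c\big)\leqslant\frac{CY}{\rho(1+q\rho)}\min\Big\{1,\frac U{\nu(\rho)}\Big\}\leqslant\frac{CY\sqrt U}{\rho(1+q\rho)\sqrt{\nu(\rho)}}.$$

By the Cauchy–Schwarz inequality and (8), the right side has expectation at most $C\pi(\rho)\sqrt{qa_r(i)/\nu(\rho)}$.

The event $E\cap\{R\leqslant2\rho\}$ requires $U\geqslant1$. Again by the Cauchy–Schwarz inequality and (8), its part on which $Y>\rho$ or $B_\rho$ occurs has probability at most $C\sqrt{qa_r(i)}\,e^{-c\sqrt q\rho}$. This obeys the same bound, because $\pi(\rho)/\sqrt{\nu(\rho)}\geqslant\frac12(\sqrt q\rho)^{-3}$. Lemma 4 now gives

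$$\sum_{i\notin A}\mathbb P(E,\ \rho<R\leqslant2\rho)\leqslant C\pi(\rho)\big(\rho+\sqrt q\,\rho^{7/4}\big)\mathrm{Per}(A).\tag{13}$$

For the radii up to $r_0$, take $r=\min\{r_0,m\}$. Then

$$\mathbb P(E,\ R\leqslant r_0)\leqslant\min\{1,qa_r(i)\}\leqslant\sqrt{qa_r(i)},$$

and the sum over $i\notin A$ is at most $Cq^{-1/2}\mathrm{Per}(A)$.

The errors with $i\in A$ and $\mu_i\leqslant t$ satisfy the same estimates, with $A$ replaced by its complement and $S$ by $-S$. We integrate over $t$ and use $\int_0^1\mathrm{Per}(\{x>t\})\,dt=\mathrm{TV}(x)$. The radii in $(\rho,2\rho]$ also contribute at most $\mathbb P(R>\rho)\leqslant C\pi(\rho)$ per pixel. Hence the contribution of $R\leqslant m$ to the MAE is at most

$$C\sum_{\rho=r_0,2r_0,\dots}\pi(\rho)\min\big\{1,\,V\rho+V\sqrt q\,\rho^{7/4}\big\}.\tag{14}$$

The radii up to $r_0$ are absorbed in the first term, since $\pi(r_0)\geqslant c$.

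The sum in (14) is always at most $C$. It is also at most

$$V\sum_\rho\frac{q^{-1/2}+\rho^{3/4}}{1+q\rho}\leqslant CV\big(q^{-1/2}\ln(1/q)+q^{-3/4}\big)\leqslant CVq^{-3/4}.$$

These bounds give the third and first cases of (1). For $V\leqslant\sqrt q$, the sum is at most

$$\sum_\rho\min\Big\{\frac1{\sqrt q\rho},\frac V{\sqrt q}\Big\}+\sum_\rho\min\Big\{\frac1{\sqrt q\rho},V\rho^{3/4}\Big\}.$$

Splitting the first sum at $\rho=1/V$ bounds it by $CVq^{-1/2}\ln(e\sqrt q/V)$. Splitting the second at $\rho=(V\sqrt q)^{-4/7}$ bounds it by $CV^{4/7}q^{-3/14}$. This gives the remaining case. □

We turn to the lower bound. The following lemma produces long salt majorities that end by a small margin.

**Lemma 5** *There is an absolute constant $q_0>0$ with the following property. Let $q\leqslant q_0$, and let $\rho\in[r_0,1/q]$ be an integer. For every image, with probability at least $c/(\sqrt q\rho)$, the pixel $i$ is an impulse and some $\tau\in(\rho,2\rho]$ satisfies*

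$$R\geqslant\tau,\qquad-10\sqrt\rho\leqslant S_\tau-K_\tau<0.$$

*Proof*: List the pixels ring by ring, starting with $i$. Let $Z(n)$ be the number of salt pixels minus the number of other pixels among the first $n$. This is a simple random walk with mean step $-q$, and $Z(n_r)=S_r-K_r$.

With probability at least $c$, the window $W_{r_0}$ has no clean pixel and $r_0\leqslant Z(n_{r_0})\leqslant4r_0$. Put $H=16\rho$ and $\lambda=(1+q)/(1-q)$. From a height $z\in[r_0,4r_0]$, the walk reaches $H$ before 0 with probability

$$\frac{\lambda^z-1}{\lambda^H-1}\geqslant\frac z{H\lambda^H}\geqslant\frac{cr_0}\rho.$$

During the next $n_\rho\leqslant9\rho^2$ steps, its drift is at most $9\rho$ in absolute value. By Kolmogorov's inequality, it stays within $6\rho$ of its mean with probability at least $3/4$. Thus, with probability at least $c/(\sqrt q\rho)$, the window $W_{r_0}$ has no clean pixel and

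$$0<Z(n)<32\rho,\qquad n_{r_0}\leqslant n\leqslant n_\rho.$$

This event depends only on the noise in $W_\rho$, and we condition on any such noise.

The next $n_{2\rho}-n_\rho\geqslant12\rho^2$ steps are stochastically dominated by fair signs. For small $q_0$, the central limit theorem shows that their sum is at most $-33\rho$ with probability at least $c$. So, with probability at least $c$, the first $\eta>n_\rho$ with $Z(\eta)=-1$ satisfies $\eta\leqslant n_{2\rho}$.

Condition on the walk up to such an $\eta$, and let $\tau$ be the least radius with $n_\tau\geqslant\eta$. At most $16\rho$ steps remain in this ring. Their sum is nonpositive with probability at least $1/2$. By Chebyshev's inequality, it is below $-16-8\sqrt\rho$ with probability at most $1/4$. Hence $-10\sqrt\rho\leqslant Z(n_\tau)<0$ with probability at least $1/4$, if $q_0$ is small. At each earlier radius, either there is no clean pixel or $S_r\geqslant K_r$. Therefore $R\geqslant\tau$. □

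We also need a bound valid for all methods. It follows from the usual hypercube argument of minimax theory[11].

**Lemma 6** *If $M$ and $N$ are large enough in terms of $q$ and $V$, every restoration method has $\mathrm{MSE}\geqslant c\min\{1,V/\sqrt q\}$ for some $x\in\mathscr B(V)$ with values in $\{1/3,2/3\}$.*

*Proof*: Put $s=\lceil q^{-1/2}\rceil$ and $L=\max\{s,\lceil2\sqrt{s/V}\rceil\}$. On a background of value $1/3$, place an $s\times s$ square in each of $\lfloor M/L\rfloor\lfloor N/L\rfloor$ disjoint $L\times L$ cells. Give each square the value $1/3$ or $2/3$ by an independent fair choice. All resulting images belong to $\mathscr B(V)$.

A given square has no clean pixel with probability $p^{s^2}\geqslant c$. Its value is then independent of the data, so each of its pixels has conditional mean square error at least $1/36$. The average MSE is at least $cs^2/L^2\geqslant c\min\{1,V/\sqrt q\}$. □

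**Theorem 2** *Assume that $m\geqslant2/q$, and that $M$ and $N$ are large enough in terms of $q$ and $V$. Then there is an image $x\in\mathscr B(V)$, with values in $\{1/3,2/3\}$, for which the output of Algorithm 1 satisfies*

$$\mathrm{MSE}\geqslant c\,\Psi_q(V).$$

*Proof*: We always have $\Psi_q(V)\leqslant C\min\{1,Vq^{-3/4}\}$. Lemma 6 therefore settles the case $V>\sqrt q$, and also the case in which $q$ exceeds any fixed positive constant. We may assume that $V\leqslant\sqrt q$ and that $q$ is small. Call the value $1/3$ dark and the value $2/3$ bright. We use two families of images.

*Small squares.* Let $\rho_*=\min\{1/q,(V\sqrt q)^{-4/7}\}$. We find an image with

$$\mathrm{MSE}\geqslant cV\rho_*^{3/4}=c\min\{Vq^{-3/4},\,V^{4/7}q^{-3/14}\}.\tag{15}$$

Put $\rho=\lfloor\rho_*\rfloor$. If $\rho<22q^{-2/3}$, then (15) follows from Lemma 6. Otherwise set

$$\ell=\lceil4\rho^{1/4}q^{-1/2}\rceil\leqslant\rho/2,\qquad L=3\lceil\sqrt{\ell/V}\,\rceil.$$

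Since $V\leqslant q^{-1/2}\rho^{-7/4}\leqslant\ell/\rho^2$, we have $L\geqslant3\rho$. On a dark background, put a bright $\ell\times\ell$ square in the middle of each of $\lfloor M/L\rfloor\lfloor N/L\rfloor$ disjoint $L\times L$ cells. This image belongs to $\mathscr B(V)$. Each cell has at least $2\rho^2$ dark pixels $i$ for which $W_\rho(i)$ contains its square.

Fix such a pixel. The square has fewer than $8\sqrt\rho$ clean pixels with probability at most $e^{-2\sqrt\rho}$. This probability and $\mathbb P(B_\rho)$ are both $o(\sqrt q)$, whereas the event of Lemma 5 has probability at least $c/(\sqrt q\rho)\geqslant c\sqrt q$. Hence, with probability at least $c/(\sqrt q\rho)$, that event occurs and neither exception does.

In that case (3) holds at radius $\tau$, with $A$ the bright set. It follows that $R=\tau\leqslant m$. Since $i$ is an impulse, the output is the median, which is bright. Consequently,

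$$\mathrm{MSE}\geqslant c\,\frac{\rho^2}{L^2}\cdot\frac1{\sqrt q\rho}\geqslant cV\rho^{3/4},$$

which proves (15).

*Stripes.* It remains to obtain the logarithmic term for $q^{5/4}<V\leqslant\sqrt q$. We claim that there are absolute constants $\kappa,z_0\geqslant1$ and $0<\delta<1$ with the following property. Let $\rho$ be an integer with $z_0/\sqrt q\leqslant\rho\leqslant q^{-2/3}$. Suppose that in $W_{\kappa\rho}(i)$ the image consists of a dark side and a bright side separated by a vertical edge, and that $i$ is dark and within distance $\delta\rho$ of the bright side. Then

$$\mathbb P(u_i=2/3)\geqslant c/(\sqrt q\rho).\tag{16}$$

To prove the claim, write $z=\sqrt q\rho$, so that $\nu(\rho)=z^2$. For $0<\varepsilon<1$, let $G$ be the event that $i$ is an impulse, $\rho<R\leqslant\kappa\rho$, and $|S_R|>\varepsilon z^2$. We apply Lemma 5 at $\rho$, Lemma 2 at $\kappa\rho$, and Lemma 3 at $\rho,2\rho,4\rho,\dots$. With (8), these give

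$$\mathbb P(G)\geqslant\frac cz-\frac C{\kappa z}-\frac{C(\varepsilon+z^{-2})}z-Ce^{-cz}.$$

Fix a large integer $\kappa$ and a small $\varepsilon$. For large $z_0$ we then have $\mathbb P(G)\geqslant c/z$.

Let $T_0$ be the first radius $r\geqslant1$ satisfying (2). Exchanging salt and pepper preserves $T_0$ and changes the sign of $S_{T_0}$. If $R\neq T_0$, then $W_{T_0}$ lacks one kind of impulse, so (2) forces most of its pixels to be clean. Thus

$$\mathbb P(R\neq T_0)\leqslant\sum_{r\geqslant1}(4q)^{n_r/2}\leqslant Cq^4.$$

Since $z\leqslant q^{-1/6}$, it follows that $\mathbb P(G,\ S_R>0)\geqslant c/z$.

Let $I_r$ be the number of clean dark pixels minus the number of clean bright pixels in $W_r$. For $\rho<r\leqslant\kappa\rho$, its mean is at most $6\delta\kappa z^2$ and its variance is at most $9\kappa^2z^2$. Take $\delta=\varepsilon/(12\kappa)$. By Kolmogorov's inequality,

$$\mathbb P\Big(\max_{\rho<r\leqslant\kappa\rho}I_r>\varepsilon z^2\Big)\leqslant\frac{36\kappa^2}{\varepsilon^2z^2}.$$

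After increasing $z_0$, we conclude that $G$ and $S_R>I_R$ hold together with probability at least $c/z$. By (3) the median is then bright, and $R\leqslant\kappa q^{-2/3}\leqslant m$ for small $q$. This proves (16).

Now take alternating dark and bright vertical stripes of width $b=\lceil1/V\rceil$, leaving any remaining columns dark. This image belongs to $\mathscr B(V)$. For a dark pixel at distance $d$ from a bright stripe, (16) applies with $\rho=\lceil d/\delta\rceil$ whenever

$$z_0/\sqrt q\leqslant\rho\leqslant\rho_1:=\min\{q^{-2/3},\,b/(2\kappa)\}.$$

Summing over these distances gives

$$\mathrm{MSE}\geqslant cVq^{-1/2}\big(\ln(\sqrt q\rho_1)-C\big).$$

Since $1\leqslant\sqrt q/V\leqslant q^{-3/4}$, we have $\sqrt q\rho_1\geqslant c(\sqrt q/V)^{2/9}$. This yields the logarithmic term in (1) when $\sqrt q/V$ exceeds an absolute constant, and Lemma 6 yields it otherwise. Taking whichever of these images has the largest error completes the proof. □

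In the two-phase scheme the AMF serves as a detector. A pixel is declared noisy if $y_i\in\{0,1\}$ and $u_i\neq y_i$. In our model no clean pixel is declared noisy, but an impulse can be missed. The walk of Lemma 5 also determines how large $w$ must be to prevent this.

**Theorem 3** *For every image, the probability that a given pixel is a missed impulse lies between $cw^{-3}(1-q^2)^{w^2/2}$ and $4(1-q^2)^{w^2/2}$. In particular, fix $q$ and $\varepsilon\in(0,1)$, let $M=N\to\infty$, and put*

$$w_*=\left(\frac{2\ln(MN)}{-\ln(1-q^2)}\right)^{1/2}.$$

*The probability that every impulse is detected tends to 1 if $w\geqslant(1+\varepsilon)w_*$, and tends to 0 if $w\leqslant(1-\varepsilon)w_*$.*

*Proof*: An impulse can be missed only if $R>m$. Thus (4) gives the upper bound, and a union bound gives the first limit.

Write $w^2=2k+1$. The number of paths with $Z(n)>0$ for $1\leqslant n\leqslant w^2$ and $Z(w^2)=1$ is the $k$th Catalan number, which is at least $c4^kk^{-3/2}$. Each path has probability $\frac{1-q}2\big(\frac{1-q^2}4\big)^k$. On each of them the centre is salt and every window has a salt majority, so the centre is missed. This gives the lower bound.

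There are $\lfloor M/w\rfloor^2$ disjoint windows, and their centres are missed independently. If $w\leqslant(1-\varepsilon)w_*$, the expected number of these misses is at least $cw^{-5}(MN)^{1-(1-\varepsilon)^2}$. This tends to infinity, which gives the second limit. □

For a $512\times512$ image with 90% noise, $w_*\approx50$. The value used for this noise level in Ref. 2 is 39.

## COMPARISON WITH OTHER METHODS

In this section, we compare the AMF with two other restorations by means of elementary bounds. The first discards the impulses before taking a median, as the trimmed filter of Esakkirajan et al[12] does.

**Algorithm 2**

Step 1: If $y_i\notin\{0,1\}$, set $u_i=y_i$ and stop.

Step 2: Find the least $r\leqslant m$ for which $W_r$ contains values other than 0 and 1, and let $u_i$ be a median of those values. If there is no such $r$, set $u_i=1/2$.

**Proposition 1** *For every $x\in\mathscr B(V)$, Algorithm 2 has $\mathrm{MAE}\leqslant C\min\{1,V/\sqrt q\}+p^{w^2}$.*

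*Proof*: The search fails with probability $p^{w^2}$. Otherwise, the error is at most the sum of $|x_j-x_i|$ over the clean pixels $j$ in the first ring that has any. A given pixel of the $r$th ring enters this sum with probability $qp^{n_{r-1}}\leqslant qe^{-qr^2}$. By (12), the mean of the sum per pixel is at most

$$V\sum_{r\geqslant1}8r\cdot2r\cdot qe^{-qr^2}\leqslant CV/\sqrt q.\qquad\square$$

By Lemma 6 this order is optimal. For $V\leqslant q^{5/4}$ and sufficiently large images and windows, the AMF therefore misses the optimal worst-case MSE by a factor of exact order $q^{-1/4}$.

The second comparison is with the variational phase. Suppose that all impulses are detected. Up to an additive constant, and with our periodic boundary, the function minimized in Ref. 5 is

$$\mathscr F_\alpha(u)=\sum_{i\sim j}\varphi_\alpha(u_i-u_j),\qquad u_i=y_i\ \text{at the clean pixels},\tag{17}$$

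where the sum runs over adjacent pairs. We allow $\alpha=0$, with $\varphi_0(s)=|s|$. Small values of $\alpha$ erase thin features, much as in the model of Chan and Esedoḡlu[13].

**Proposition 2** *Let $V\leqslant q$, and let $M$ and $N$ be large enough in terms of $q$ and $V$. For any rule that selects a minimizer of (17), some $x\in\mathscr B(V)$ has $\mathrm{MSE}\geqslant cV/\max\{q,\alpha\}$.*

*Proof*: Put $s=\lceil1/q\rceil$, $L=\lceil4/V\rceil\geqslant2s$, and $\ell=\lfloor c_0/\max\{q,\alpha\}\rfloor\leqslant s$, where $c_0$ is a small absolute constant. If $\ell=0$, Lemma 6 suffices. Otherwise take $\lfloor N/L\rfloor$ bright vertical stripes of width $\ell$, with period $L$, on a dark background. This image belongs to $\mathscr B(V)$.

There are $J=M\lfloor N/L\rfloor$ disjoint row segments, each consisting of $\ell$ bright pixels followed by $s$ dark ones. Comparison with the image that is dark at every impulse gives $\mathbb E\mathscr F_\alpha(u)\leqslant4q\ell J/3$.

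With probability at least $1/2$, a given segment has a clean dark pixel. If in addition $u\geqslant1/2$ somewhere on its bright part, then $u$ varies by at least $1/6$ along it. By convexity, the segment then contributes at least

$$2s\,\varphi_\alpha\Big(\frac1{12s}\Big)\geqslant\frac{cq}{\max\{q,\alpha\}}$$

to (17). The expected number of such segments is at most $C\ell J\max\{q,\alpha\}\leqslant J/4$, if $c_0$ is small. On average, at least $J/4$ segments therefore have $u<1/2$ on their whole bright part. Each has squared error at least $\ell/36$, so $\mathrm{MSE}\geqslant c\ell/L$. □

Recall that $\Psi_q(V)\leqslant CVq^{-3/4}$. Hence, for $V\leqslant q$ and sufficiently large images and windows, the worst-case MSE of the second phase is at least $cq^{3/4}/\max\{q,\alpha\}$ times that of the AMF. This factor tends to infinity as $q\to0$ if $\alpha=o(q^{3/4})$. The comparison says nothing against a fixed positive parameter, such as the one in Ref. 5, which is $10/255$ on our grey scale.

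## CONCLUSIONS

For independent, balanced salt-and-pepper noise of level at least 50%, and images that avoid the impulse values, we have found the order of the worst-case error of the AMF on every total variation class, when images and windows are sufficiently large. On images of small variation the error grows like $(1-p)^{-3/4}$, while the optimal growth is $(1-p)^{-1/2}$. The loss is caused by the stopping rule, and discarding the impulses before taking the median removes it. The absolute constants have not been evaluated, so these results do not rank the methods on a particular image at a particular noise level. Unequal salt and pepper probabilities and random-valued impulses are not covered.
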